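# Guarantees and Limits of Scenario-Grouping Bounds for Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scenario grouping bounds a distributionally robust optimization (DRO) problem from below by solving a subproblem on each subgroup of scenarios and combining the optimal values. We ask how much the combination must lose. We consider nonnegative costs, $m$ subgroups of $l$ equally likely scenarios, and a $\phi$-divergence ball of fixed radius, where $\phi$ is finite on $(0,\infty)$ and vanishes only at $1$. The benchmark is the relaxation in which every subgroup chooses its own decision. We determine, within a factor $O(k)$, the largest fraction of this benchmark that can be guaranteed from $k$ solves per subgroup with monotone, positively homogeneous objectives fixed in advance. A fixed number of solves guarantees a fraction independent of $m$ and $l$ if and only if $\phi$ grows like a power, and then one solve suffices. The Kullback–Leibler divergence fails this test. For it, the known convolution bound guarantees a fraction of order $1/\log\min\{m,l\}$, whereas the optimal order with $k$ solves is $(\log\min\{m,l\})^{-1/(2k)}$. This order is attained by running the convolution with enlarged radii and scaling down the result. We also find the exact worst-case guarantee of the convolution for the variation, modified $\chi^2$ (radius at most one) and Wasserstein distances. The guarantees extend to multi-level bounds for multistage problems, with no dependence on the number of stages.

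**Keywords:** Distributionally Robust Optimization, Scenario Grouping, Approximation Guarantees, Phi-Divergences, Convolution of Risk Measures.

## 1 Introduction

Scenario grouping is one of the few bounding techniques for stochastic programs that needs neither convexity nor any other special structure. It goes back to the pair subproblems of [4] and was developed for mixed-integer and multistage problems in [11, 12, 16]; see [13] for a recent survey. For a risk-neutral problem, the average of the subgroups' optimal values is exactly the optimal value of a relaxation in which the first-stage decision may depend on the subgroup. Averaging causes no further loss.

Risk-averse and distributionally robust objectives do not separate in this way. For mean-CVaR, the authors of [14] replace the objective by a *convolution*, which applies one risk measure inside the subgroups and another across them. Bayraksan, Maggioni, Faccini and Yang [3] extend this approach to $\phi$-divergence and Wasserstein ambiguity sets. They give conditions on the two radii under which the convolution is a valid lower bound (LB). They also observe that larger subgroups no longer always give better bounds, so the combination step now has a cost of its own. Their results do not say how large this cost is, or whether another way of solving and combining the subgroups would avoid it.

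This paper answers both questions for nonnegative costs and equally likely scenarios. We measure a bound by the fraction of the relaxation's value that it guarantees. We allow $k$ solves per subgroup, any monotone and positively homogeneous objectives chosen in advance, and any combination rule. Our main result, Proposition 3, expresses the best guarantee through a $k$-center problem for the worst-case probabilities of events, up to a factor $O(k)$. It yields a dichotomy: either one solve per subgroup gives a guarantee independent of the problem size, or no fixed number of solves does. The first case occurs exactly when $\phi$ has power growth.

Among the $\phi$-divergences in [3], only the Kullback–Leibler (KL) divergence and the J-divergence fall in the second case, although the KL divergence satisfies an exact chain rule. For these two we obtain the optimal order for every $k$. The convolution loses the square of the factor lost by the best one-solve method. With $m$ subgroups of size $l$, a constant guarantee requires on the order of $\log\log\min\{m,l\}$ solves, and that many suffice.

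The closest work is [7], which introduced the multiplicative factor between a static risk measure and a composition on nonnegative costs. It concentrates on comonotonic risk measures, shows that the factor is NP-hard to compute, and gives formulas for CVaR in two periods. Exact decomposability of risk measures and divergences is studied in [8, 17]. The growth of $\phi$ also governs the sample complexity of DRO [9], but there the dividing line is superlinear growth.

We borrow several ideas from the theory of Orlicz spaces. Divergence risk measures are known to be equivalent to Orlicz norms [6]. Embeddings of mixed-norm Orlicz spaces are characterized in [15], and theorems of Kolmogorov–Nagumo type single out $L^p$ when a norm on a product space is compared with an iterated norm [5]. For the convolution alone, our qualitative dichotomy is a counterpart of those theorems, and Lemma 1(ii) uses their modular factorization. The profiles of Section 3.2 are analogous to the rescaled Orlicz functions of [10, Chapter 4]. To our knowledge, the finite-size estimates, the exact constants, and the results on arbitrary combination rules and several solves are new.

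Section 2 sets up the problem and Section 3 presents the results. Section 4 works out an example, and Section 5 concludes. Proofs for specific divergences are in Appendix A.

## 2 Basic facts and notation

### 2.1 DRO with $\phi$-divergences

We write $[m]:=\{1,\dots,m\}$. Let $\phi:(0,\infty)\to[0,\infty)$ be convex and vanish only at $1$, and let $\phi(0)\in(0,\infty]$ be its limit at $0$. We denote by $\phi^{-1}$ the inverse of its restriction to $[1,\infty)$. On a finite probability space with positive nominal probabilities and expectation $\mathbb E$, the ball of radius $r$ and its coherent risk measure are
$$
\mathcal P_r:=\{L\ge0:\ \mathbb E L=1,\ \mathbb E\phi(L)\le r\},\qquad \mathcal R_r(\eta):=\max_{L\in\mathcal P_r}\mathbb E[L\eta];
$$
see [2]. Mixing $L$ with the constant $1$ shows that
$$
\mathcal R_r(\eta)\ge\min\{1,r/r'\}\,\mathcal R_{r'}(\eta)\qquad\text{for }\eta\ge0. \tag{1}
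$$

Fix $\rho>0$. Until Section 3.5 we consider the static or two-stage problem
$$
z^*:=\min_{x\in\mathcal X}\mathcal R_\rho\big(c(x,\cdot)\big).
$$
An *instance* consists of a nonempty set $\mathcal X$ and finite costs $c\ge0$, which include any recourse costs. Costs with a known lower bound can be shifted to this form. No convexity is required. As in [3], we assume that the minima below are attained.

The notation $A\asymp B$ means that $A/B$ lies between positive constants depending only on $\phi$ and the fixed radii.

### 2.2 Dissections and the convolution bound

The sample space is $\Omega=[m]\times[l]$, where $m,l\ge2$, with the uniform nominal distribution $Q$. The subgroups are $\Omega_g=\{g\}\times[l]$. We write $\eta_g$ for the restriction of $\eta$ to $\Omega_g$ and $\mathbb E_g$ for the conditional expectation there. Vectors indexed by $g$ are regarded as random variables.

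For an inter-groups radius $a$ and an intra-group radius $b$, denoted $\bar{\bar\rho}$ and $\bar\rho_{\max}$ in [3], the convolution and its bound are
$$
\widetilde{\mathcal R}_{a,b}(\eta):=\mathcal R_a\big((\mathcal R_b(\eta_g))_{g}\big),\qquad
LB(a,b):=\mathcal R_a\Big(\big(\min_{x}\mathcal R_b(c(x,\cdot)_g)\big)_{g}\Big).
$$
We call $(a,b)$ *admissible* if $\widetilde{\mathcal R}_{a,b}\le\mathcal R_\rho$ for all $m,l$. By [3, Section 3], the condition $a+b\le\rho$ suffices for the KL divergence, the J-divergence and the Wasserstein distance. The condition $a+b+ab\le\rho$ suffices for the variation and modified $\chi^2$ distances.

Our benchmark is the relaxation
$$
z^{\mathscr G}:=\min\big\{\mathcal R_\rho(\eta):\ \eta_g=c(x_g,\cdot)_g,\ x_g\in\mathcal X,\ g\in[m]\big\}\le z^*.
$$

### 2.3 Bounding schemes and their guarantees

**Definition 1. ($k$-solve scheme).** A *$k$-solve scheme* consists of monotone, positively homogeneous functions $F_{g,j}:\mathbb R_+^{l}\to\mathbb R_+$, for $g\in[m]$ and $j\in[k]$, and a function $\Psi:\mathbb R_+^{m\times k}\to\mathbb R$. They may depend on $\phi,\rho,m,l$, but not on the instance. The scheme computes
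$$
z_{g,j}:=\inf_{x\in\mathcal X}F_{g,j}\big(c(x,\cdot)_g\big),\qquad LB:=\Psi\big((z_{g,j})_{g,j}\big),
$$
and must satisfy $LB\le z^*$ on every instance. Its *guarantee* is the largest $\kappa$ such that $LB\ge\kappa z^{\mathscr G}$ on every instance. The supremum of the guarantees of $k$-solve schemes is denoted by $\kappa_k^*=\kappa_k^*(m,l)$.

Every scheme satisfies $LB\le z^{\mathscr G}$. Indeed, letting each subgroup choose its own decision gives an instance with the same values $z_{g,j}$ and with optimal value $z^{\mathscr G}$. Since $z^{\mathscr G}=0<z^*$ is possible, no scheme guarantees a positive fraction of $z^*$ itself.

An admissible convolution is a one-solve scheme. By monotonicity, $LB(a,b)$ is the minimum of $\widetilde{\mathcal R}_{a,b}$ over the same vectors $\eta$ that appear in $z^{\mathscr G}$. Its guarantee is therefore
$$
\kappa(a,b):=\min_{\eta\ge0,\ \eta\ne0}\frac{\widetilde{\mathcal R}_{a,b}(\eta)}{\mathcal R_\rho(\eta)},
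$$
and it is attained on an instance with a single decision.

### 2.4 Worst-case probabilities

For $q\in(0,1)$ let
$$
h_r(q):=\max\Big\{p\in[q,1]:\ q\,\phi\Big(\frac pq\Big)+(1-q)\,\phi\Big(\frac{1-p}{1-q}\Big)\le r\Big\},
$$
and set $h_r(1):=1$. By Jensen's inequality, $\mathcal R_r(\mathbf 1_A)=h_r(Q(A))$ for nonempty $A$. The constraint is jointly convex in $(p,q)$, so $h_r$ is concave. Since $0\le h_r\le h_r(1)$, it follows that $h_r$ is nondecreasing and $h_r(q)/q$ is nonincreasing.

Put $U_r(w):=w\,h_r(1/w)$ for $w\ge1$, and $U_r(0):=0$. On $[1,\infty)$ this function is concave and nondecreasing, $U_r(1)=1$, and $U_r(w)/w$ is nonincreasing. We omit the subscript of $h$ and $U$ when $r=\rho$. Finally, let
$$
\mathcal W:=\{w\in[1,m]^m:\ \mathbb E w\le2\},\qquad \mathcal V:=\{V\in[1,l]^l:\ \mathbb E_gV\le2\}.
$$

**Lemma 1. (Description of the ball).** Let $r>0$.

(i) On any finite probability space, let $W$ take values in $\{0\}\cup[1,\infty)$ and satisfy $\mathbb EW\le\gamma$, where $\gamma\ge1$. Then $\mathbb E[U_r(W)\eta]\le\gamma\,\mathcal R_r(\eta)$ for all $\eta\ge0$.

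(ii) Every $L\in\mathcal P_r$ on $\Omega$ satisfies $L\le2U_r(wV)$ for some $w\in\mathcal W$ and some $V$ with $V_g\in\mathcal V$ for all $g$.

(iii) $U_r(w)\asymp\phi^{-1}(w)$ for $w\ge1$.

*Proof.* (i) By the definition of $h_r$, for each $w\ge1$ there is $d(w)\in[0,1]$, with $d(1)=1$, such that
$$
U_r(w)+(w-1)d(w)=w,\qquad \phi(U_r(w))+(w-1)\phi(d(w))\le rw. \tag{2}
$$
Let $S=\{W\ge1\}$. If $\gamma=Q(S)$, then $W\equiv1$ and the claim is clear. Otherwise define $\bar d$ by
$$
(\gamma-Q(S))\,\bar d=\mathbb E[\mathbf 1_S(W-1)d(W)]+\gamma-\mathbb EW.
$$
Thus $\bar d$ is a weighted average of the values $d(W)$ and $1$. Jensen's inequality gives $(\gamma-Q(S))\phi(\bar d)\le\mathbb E[\mathbf 1_S(W-1)\phi(d(W))]$. Set
$$
L:=\frac{\mathbf 1_S}{\gamma}\,U_r(W)+\Big(1-\frac{\mathbf 1_S}{\gamma}\Big)\bar d .
$$
By (2) and convexity, $\mathbb EL=1$ and $\mathbb E\phi(L)\le r\,\mathbb EW/\gamma\le r$. Since $U_r(W)\le\gamma L$, the claim follows.

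(ii) We may assume $L\not\equiv1$. Let $A=\{L>1\}$ and $d=\mathbb E[L\mid A^c]<1$. On $A$ put
$$
\beta:=\frac{L-1}{1-d},\qquad W':=\max\Big\{1+\beta,\ \frac{\phi(L)+\beta\phi(d)}{r}\Big\}.
$$
For a fixed scenario in $A$, consider three atoms with nominal probabilities $1/W'$, $\beta/W'$ and $1-(1+\beta)/W'$, and likelihood ratios $L$, $d$ and $1$. These ratios have mean one and divergence at most $r$. Merging the last two atoms shows that $L\le U_r(W')$.

We have $\mathbb E[\mathbf 1_A\beta]=Q(A^c)$ and $Q(A^c)\phi(d)\le\mathbb E[\mathbf 1_{A^c}\phi(L)]$. Hence each term in the maximum has integral at most one over $A$. So $W:=\mathbf 1_AW'/2$ satisfies $\mathbb EW\le1$ and $L\le2U_r(\max\{1,W\})$. Now take
$$
w_g:=\max\{1,\mathbb E_gW\},\qquad V:=\max\{1,W/w\}. \tag{3}
$$
Then $w\in\mathcal W$, $V_g\in\mathcal V$ and $\max\{1,W\}\le wV$.

(iii) Concavity gives $\phi^{-1}(\gamma w)\le\gamma\phi^{-1}(w)$ for $\gamma\ge1$. Thus (2) implies $U_r(w)\le\max\{1,r\}\phi^{-1}(w)$. Conversely, let $w\ge2$ and give an event of probability $1/w$ the likelihood ratio $u=1+\varepsilon(\phi^{-1}(w)-1)$. The ratio on its complement lies in $[1-2\varepsilon\phi^{-1}(1),1]$. The divergence is then at most $\varepsilon+\phi(1-2\varepsilon\phi^{-1}(1))$, which is at most $r$ for a small $\varepsilon>0$ independent of $w$. Hence $U_r(w)\ge u\ge\varepsilon\phi^{-1}(w)$. The range $1\le w\le2$ is immediate. □

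## 3 Guarantees for lower bounds

### 3.1 Guarantee of the convolution

Consider an event that fills a fraction $t$ of each subgroup in a fraction $s$ of the subgroups. The convolution values its indicator at $h_a(s)h_b(t)$, while the true value is $h(st)$. Up to an absolute constant, no cost vector is worse.

**Proposition 1. (Product events are the worst case).** Let $a,b>0$ and
$$
\kappa_0:=\min\Big\{\frac{h_a(s)\,h_b(t)}{h(st)}:\ \frac1m\le s\le1,\ \frac1l\le t\le1\Big\}.
$$
Then $\kappa_0/8\le\kappa(a,b)\le4\kappa_0$.

*Proof.* Let $\eta\ge0$ and $L\in\mathcal P_\rho$. Lemma 1(ii) gives $L\le2U(wV)\le(2/\kappa_0)U_a(w)U_b(V)$. Applying Lemma 1(i) inside the subgroups and then across them, we get
$$
\mathbb E[L\eta]\le\frac4{\kappa_0}\,\mathbb E\big[U_a(w_g)\,\mathcal R_b(\eta_g)\big]\le\frac8{\kappa_0}\,\widetilde{\mathcal R}_{a,b}(\eta).
$$
For the upper estimate, round the minimizing $s$ and $t$ up to multiples of $1/m$ and $1/l$, and take the indicator of the corresponding event. Rounding at most doubles $h_a(s)$ and $h_b(t)$, and it does not decrease $h(st)$. □

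For the distances used in the experiments of [3], and asymptotically for the KL divergence, the constant can be identified. In the Wasserstein case we follow [3]: the balls use the order-one transport cost on the given support, and the distance between distinct subgroups is the largest distance between their scenarios.

**Proposition 2. (Exact guarantees).** Let $a,b>0$ and $a+b\le\rho$.

(i) For the variation distance, $\phi(u)=|u-1|$, with $\rho\le2$, we have $\inf_{m,l}\kappa(a,b)=ab/(2\rho)$.

(ii) For the modified $\chi^2$ distance, $\phi(u)=(u-1)^2$, with $\rho\le1$, we have $\inf_{m,l}\kappa(a,b)=\sqrt{ab/\rho}$.

(iii) For the Wasserstein distance with $\rho\le\Delta$, the infimum of $\kappa(a,b)$ over $m$, $l$ and scenario sets of diameter at most $\Delta$ is $ab/\Delta^2$.

(iv) If $\phi(u)/(u\log u)\to1$ as $u\to\infty$, as for the KL and J-divergences, then
$$
\kappa(a,b)=(1+o(1))\,\frac{ab}{\rho}\Big(\frac1{\log m}+\frac1{\log l}\Big)\qquad\text{as }\min\{m,l\}\to\infty .
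$$

The proof is in Appendix A.1. In each case the worst ratio is approached when a single scenario has positive cost. This instance does not depend on $(a,b)$, so trying finitely many such pairs of radii and keeping the best bound does not improve on the best single pair.

**Remark.** The lower estimates do not need equal probabilities. For a partition with arbitrary positive nominal probabilities, the proof of $\kappa(a,b)\ge\kappa_0/8$ is unchanged if $1/m$ and $1/l$ denote the smallest subgroup weight and the smallest conditional probability. The lower estimates in Proposition 2(i)–(iii) hold as stated.

### 3.2 Best guarantee with $k$ solves

We now allow arbitrary schemes. For $s\in[1/m,1]$ define the *profile*
$$
H_s(t):=h(st),\qquad t\in[1/l,1].
$$
It describes how a subgroup should weigh rare events against frequent ones when a fraction $s$ of the subgroups is costly. The subgroup objectives must be chosen without knowing $s$, so they have to approximate all profiles up to scale.

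For positive functions on $[1/l,1]$ let $\delta(f,f'):=\sup(f/f')\cdot\sup(f'/f)$. Its logarithm is Hilbert's projective distance. Define
$$
K_k:=\inf_{f_1,\dots,f_k>0}\ \sup_{s\in[1/m,1]}\ \min_{j\in[k]}\ \delta(H_s,f_j).
$$

**Proposition 3. (Optimal guarantee of $k$-solve schemes).** For all $\phi,\rho,m,l$ and $k$,
$$
\frac1{48\,K_k}\le\kappa_k^*\le\frac{96\,k}{K_k}.
$$
The lower estimate holds even if all objectives $F_{g,j}$ are required to be coherent risk measures.

*Proof.* We use the following fact twice:

(P) If finitely many numbers in $(0,1]$ have sum at least $1$, then some of them have sum in $[1/2,1]$.

To see this, take one number that is at least $1/2$ if there is one. Otherwise add numbers until the sum first reaches $1/2$.

*1. Local norms.* For a scalar $w\in[1,m]$ and $\eta_g\ge0$, put
$$
N_w(\eta_g):=\max_{V\in\mathcal V}\frac{\mathbb E_g[U(wV)\eta_g]}{w}=\max_{V\in\mathcal V}\mathbb E_g\big[V H_{1/w}(1/V)\,\eta_g\big].
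$$
This is subadditive in $\eta_g$ and nonincreasing in $w$, while $wN_w$ is nondecreasing in $w$. Let $T(t)$ consist of the first $\lceil tl\rceil$ scenarios of a subgroup. For $t\in[1/l,1]$,
$$
H_{1/w}(t)\le N_w(\mathbf 1_{T(t)})\le4H_{1/w}(t). \tag{4}
$$
Indeed, let $t'=\lceil tl\rceil/l\in[t,2t]$. Taking $V=1/t'$ on $T(t)$ and $V=1$ elsewhere gives the first inequality. Jensen's inequality gives $N_w(\mathbf 1_{T(t)})\le t'U(2w/t')/w\le2h(t'/w)$, and the second follows.

Let $\mathcal W_0$ be the set of $w\in(\{0\}\cup[1,m])^m$ with $\mathbb Ew\le1$. Below, terms with $w_g=0$ are read as zero. Lemma 1(i) with $W=wV$ yields
$$
\mathbb E[w_gN_{w_g}(\eta_g)]\le2\,\mathcal R_\rho(\eta)\qquad\text{for }w\in\mathcal W_0. \tag{5}
$$
In the other direction,
$$
w\in\mathcal W\ \text{ and }\ N_{w_g}(\eta_g)\le\lambda\ \text{ for all }g\quad\Longrightarrow\quad\mathcal R_\rho(\eta)\le6\lambda. \tag{6}
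$$
Indeed, Lemma 1(ii) gives $\mathcal R_\rho(\eta)\le2\mathbb E[w'_gN_{w'_g}(\eta_g)]$ for some $w'\in\mathcal W$. The two monotonicity properties give
$$
w'_gN_{w'_g}(\eta_g)\le\lambda\max\{w_g,w_g'\}\le\lambda(w_g+w'_g-1),
$$
and the last expression has mean at most $3\lambda$.

*2. Construction of a scheme.* Fix $K>K_k$. There are functions $f_j$, indices $j(w)$ and numbers $\alpha(w)>0$ with
$$
\alpha(w)f_{j(w)}\le H_{1/w}\le K\alpha(w)f_{j(w)}\qquad\text{for }w\in[1,m].
$$
Discard unused indices and replace $f_j$ by $\inf\{H_{1/w}/\alpha(w):j(w)=j\}$. The inequalities persist, and now $f_j$ is nondecreasing and $f_j(t)/t$ is nonincreasing. Rescale $f_j$ and $\alpha$ so that $f_j(1)=1$. Then $t\le f_j(t)\le1$, so the denominators in
$$
F_{g,j}(\eta_g):=\max_{V\in\mathcal V}\frac{\mathbb E_g[Vf_j(1/V)\,\eta_g]}{\mathbb E_g[Vf_j(1/V)]}
$$
lie in $[1,2]$. Each $F_{g,j}$ is a coherent risk measure. With $\nu_g(w):=\min_xN_w(c(x,\cdot)_g)$, we obtain
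$$
\alpha(w)z_{g,j(w)}\le\nu_g(w)\le2K\alpha(w)z_{g,j(w)}.
$$
Define
$$
LB:=\frac12\sup_{w\in\mathcal W_0}\mathbb E\big[w_g\,\alpha(w_g)\,z_{g,j(w_g)}\big],\qquad y:=\sup_{w\in\mathcal W_0}\mathbb E[w_g\nu_g(w_g)].
$$
Then $y/(4K)\le LB\le y/2$. By (5), $y/2\le z^{\mathscr G}$, so the scheme is valid.

It remains to show $z^{\mathscr G}\le12y$. Let $\lambda>2y$. Putting weight $m$ on one subgroup shows that $\nu_g(m)\le y<\lambda$. The function $\nu_g$ is continuous, because it is nonincreasing and $w\nu_g(w)$ is nondecreasing. Let $w_g$ be the least $w\in[1,m]$ with $\nu_g(w)\le\lambda$. Then $\nu_g(w_g)=\lambda$ whenever $w_g>1$.

If $\sum_{g:w_g>1}w_g/m\ge1$, then (P) gives an element of $\mathcal W_0$ showing $y\ge\lambda/2$, a contradiction. Hence $w\in\mathcal W$. Choosing $x_g$ to attain $\nu_g(w_g)$ and applying (6) gives $z^{\mathscr G}\le6\lambda$. Letting $\lambda\downarrow2y$ shows that $LB\ge z^{\mathscr G}/(48K)$, and we let $K\downarrow K_k$.

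*3. Upper estimate.* Take any scheme with guarantee $\kappa>0$, and fix $0<K<K_k$. Set $f_{g,j}(t):=F_{g,j}(\mathbf 1_{T(t)})$. By the definition of $K_k$, each subgroup $g$ has a $w_g\in[1,m]$ whose profile $H=H_{1/w_g}$ satisfies $\delta(H,f_{g,j})>K$ for every $j$ such that $f_{g,j}$ is positive. Hence for every $j$ there are $t_j,t_j'$, depending on $g$, with
$$
\frac{f_{g,j}(t_j)}{H(t_j)}\le\frac{f_{g,j}(t'_j)}{K\,H(t'_j)}.
$$
If $f_{g,j}$ has a zero, this holds with $t_j$ equal to that zero. Put
$$
\eta_{g,j}:=\frac{\mathbf 1_{T(t_j)}}{H(t_j)},\qquad\eta'_g:=\sum_{j=1}^k\frac{\mathbf 1_{T(t_j')}}{K\,H(t'_j)}.
$$
Monotonicity and homogeneity give $F_{g,j}(\eta_{g,j})\le F_{g,j}(\eta'_g)$. By (4), $N_{w_g}(\eta_{g,j})\ge1$ and $N_{w_g}(\eta'_g)\le4k/K$.

By (P), some $S\subseteq[m]$ has $\sum_{g\in S}w_g/m\in[1/2,1]$. Consider the instance with $k$ decisions in which decision $j$ costs $\eta_{g,j}$ on each subgroup $g\in S$ and zero elsewhere. By (5) it has $z^{\mathscr G}\ge1/4$, so the scheme returns at least $\kappa/4$.

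Now add a decision that costs $\eta'_g$ on each $g\in S$ and zero elsewhere. No value $z_{g,j}$ changes, so the scheme returns the same bound. Applying (6) with $w_g$ replaced by $1$ outside $S$ shows that the new instance has $z^*\le24k/K$. Therefore $\kappa\le96k/K$, and we let $K\uparrow K_k$. □

**Remark.** For $s'\le s$ we have $H_{s'}\le H_s\le(s/s')H_{s'}$, and so
$$
\delta(H_s,H_{s'})\le s/s'. \tag{7}
$$
Using the profiles at $s=m^{-(2j-1)/(2k)}$ as centers gives $K_k\le m^{1/(2k)}$. Thus $\lceil\log m\rceil$ solves per subgroup give an absolute constant guarantee for every $\phi$ and $\rho$.

### 3.3 Divergences with size-independent guarantees

We say that $\phi$ has *power growth* if $\phi(u)\asymp u^\theta$ on $[2,\infty)$ for some $\theta\ge1$.

**Proposition 4. (Dichotomy).** For fixed $\phi$ and $\rho$, the following are equivalent:

1. $\phi$ has power growth;
2. $\inf_{m,l}\kappa_1^*(m,l)>0$;
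3. $\inf_{m,l}\kappa_k^*(m,l)>0$ for some $k$.

If $a,b>0$ are admissible, these conditions are also equivalent to $\inf_{m,l}\kappa(a,b)>0$.

*Proof.* Under power growth, Lemma 1(iii) gives $h_r(q)\asymp q^{1-1/\theta}$ for each $r>0$. Hence $K_1$ is bounded above and $\kappa_0$ is bounded below, uniformly in $m,l$. Propositions 3 and 1 give statement 2 and $\inf_{m,l}\kappa(a,b)>0$. Statement 2 implies statement 3, and so does a uniform guarantee for an admissible convolution.

For the remaining implication, note that by (7) the profiles form a connected curve for the pseudometric $\log\delta$. If $k$ open balls of radius $\log K$ cover this curve, any two of its points are joined by a chain of at most $k$ intersecting balls. Therefore $\delta(H_s,H_1)\le K_k^{2k}$. Comparing the values of $H_s/H_1$ at $t$ and at $1$ gives
$$
K_k^{-2k}\le\frac{h(st)}{h(s)h(t)}\le K_k^{2k}\qquad\text{for }s\in[1/m,1],\ t\in[1/l,1]. \tag{8}
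$$

Under statement 3, Proposition 3 bounds $K_k$ uniformly in $m,l$. The sequence $\gamma_i=-\log_2h(2^{-i})$ then satisfies $|\gamma_{i+i'}-\gamma_i-\gamma_{i'}|\le C$ for a constant $C$. Apply Fekete's lemma to the subadditive sequence $\gamma_i+C$ and the superadditive sequence $\gamma_i-C$. It gives $|\gamma_i-\beta i|\le C$, where $\beta=\lim\gamma_i/i\in[0,1]$.

Thus $h(q)\asymp q^\beta$, and $\phi^{-1}(w)\asymp w^{1-\beta}$ by Lemma 1(iii). Since $\phi$ is finite, $\phi^{-1}$ is unbounded and $\beta<1$. Hence $\phi$ has power growth with $\theta=1/(1-\beta)$. □

The variation distance, the $\chi$-divergences, Burg entropy and all Cressie–Read divergences with parameter different from $1$ have power growth. The KL and J-divergences do not.

**Remark.** For $0<a,b\le\rho$, convexity gives $h_a\ge(a/\rho)h$ and $h_b\ge(b/\rho)h$. Combining (8) for $k=1$ with Propositions 1 and 3 yields
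$$
\kappa(a,b)\ge\frac{ab}{8\rho^2}\Big(\frac{\kappa_1^*}{96}\Big)^2 .
$$
For fixed radii, the convolution is therefore never more than quadratically worse than the best one-solve scheme. The next result shows that the quadratic loss occurs.

### 3.4 Kullback–Leibler divergence

For the KL divergence the factor $k$ in Proposition 3 can be removed, and a scheme of optimal order is simple to state. It runs the convolution with enlarged radii and restores validity by scaling.

**Proposition 5. (Optimal order for the KL divergence).** Suppose that $\phi(u)\asymp u\log u$ on $[2,\infty)$. Let $m,l\ge3$ and $D:=\log\min\{m,l\}$. Then
$$
\kappa_k^*\asymp D^{-1/(2k)},
$$
with constants independent of $m$, $l$ and $k$. For the KL divergence, put $K:=\max\{2,D^{1/(2k)}\}$ and $r_j:=K^{2j-1}$. Then
$$
LB_k:=\max_{j\in[k]}\ \min\Big\{1,\frac{\rho}{2r_j}\Big\}\,LB(r_j,r_j)
$$
defines a $k$-solve scheme with guarantee at least $\dfrac{\min\{1,\rho\}}{8(1+\rho)K}$.

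The proof is in Appendix A.2. In particular, one solve with radius of order $\sqrt D$ improves the guarantee from order $1/D$ to order $1/\sqrt D$. A guarantee independent of $m$ and $l$ requires $k$ of order $\log D$, and this many solves suffice.

### 3.5 Multistage problems and refinement chains

Consider the nested multistage problem of [3], with radii $\rho_1,\dots,\rho_T$, nonnegative stage costs, finite costs-to-go and optimal value $z^*$. Let the tree be dissected up to stage $\tau$ as in [3, Definition 1]. Thus a subgroup consists of the path to a node $n$ of stage $\tau-1$, some children of $n$, and all their descendants. Assume that each such node has $ml$ equally likely children, divided into $m$ sets of size $l$.

Each node $n$ of stage $\tau-1$ defines an instance in the sense of Section 2, with radius $\rho_\tau$. Its decisions are the feasible sequences $(x_0,\dots,x_{\tau-1})$ along the path, and its scenarios are the children of $n$. Its cost is the path cost plus the optimal nested cost-to-go from the child. Let $z_n^*$ and $z_n^{\mathscr G}$ be its optimal value and its benchmark.

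Let $\mathfrak R$ be the composition of the one-step risk measures of stages $1,\dots,\tau-1$, which is the identity if $\tau=1$. Then $z^{\mathscr G,\tau}:=\mathfrak R((z_n^{\mathscr G})_n)$ is the value of the nested problem when the decisions before stage $\tau$ may depend on the subgroup.

**Proposition 6. (Multi-level guarantee).** Apply a scheme with guarantee $\kappa\ge0$ at every node $n$ of stage $\tau-1$, and let $LB_n$ be its output. Then
$$
\kappa\,z^{\mathscr G,\tau}\le\mathfrak R\big((LB_n)_n\big)\le z^{\mathscr G,\tau}\le z^*.
$$

*Proof.* The first two inequalities follow from $\kappa z_n^{\mathscr G}\le LB_n\le z_n^{\mathscr G}$, because $\mathfrak R$ is monotone and positively homogeneous. An optimal policy restricts to a feasible decision of each node instance. By translation equivariance and monotonicity, $z^*\ge\mathfrak R((z_n^*)_n)\ge z^{\mathscr G,\tau}$. □

For the convolution, $\mathfrak R((LB_n)_n)$ is the multi-level bound of [3, Proposition 7] with inter-groups radii $\rho_t$ at the stages $t<\tau$. The loss is thus incurred once, whatever the number of stages.

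We can also quantify the failure of monotonicity reported in [3]. We return to the setting of Section 2.

**Proposition 7. (Approximate monotonicity).** Let $(a,b)$ be admissible, and let $LB'$ be the output of any scheme on a partition $\mathscr G'$ that refines $(\Omega_g)_g$. Then $LB(a,b)\ge\kappa(a,b)\,LB'$ on every instance. The factor $\kappa(a,b)$ is best possible.

*Proof.* We have $LB'\le z^{\mathscr G'}\le z^{\mathscr G}$, which gives the inequality. For equality, take a single-decision instance attaining $\kappa(a,b)$. The convolution on the partition into singletons, with inter-groups radius $\rho$, returns $LB'=z^*=z^{\mathscr G}$. □

## 4 Case study: a single costly scenario

We illustrate the worst-case instance with the sample size and radii of the multistage experiments in [3]. There are 540 equally likely scenarios and one decision. One scenario costs $1$ and all others cost $0$. We take $\rho=0.5$ and keep the best of the pairs $(a,b)=(0,0.5)$, $(0.25,0.2)$ and $(0.5,0)$.

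Here $z^{\mathscr G}=z^*=h(1/540)$ and $LB(a,b)=h_a(1/m)h_b(1/l)$. For the variation distance, $h_r(q)=\min\{1,q+r/2\}$. For the modified $\chi^2$ distance, $h_r(q)=\min\{1,q+\sqrt{rq(1-q)}\}$. Table 1 evaluates these formulas.

| $l$ | 1 | 3 | 9 | 27 | 54 | 108 | 540 |
|---|---|---|---|---|---|---|---|
| Variation distance | 1 | 0.34 | 0.12 | 0.10 | 0.11 | 0.21 | 1 |
| Modified $\chi^2$ | 1 | 0.72 | 0.63 | 0.60 | 0.61 | 0.65 | 1 |

Table 1: Ratio of the best of the three convolution bounds to $z^*$.

The columns can be arranged as a refinement chain. The bound is exact at both ends and weakest when $m$ and $l$ are comparable. Since there is only one decision, the whole gap comes from the convolution. These losses are much larger than those reported for the production problem in [3], so our guarantees should be read as worst-case statements about rare, costly scenarios.

## 5 Conclusions

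For nonnegative costs and equally likely scenarios, we have determined how much of the subgroup relaxation can be recovered from the subgroups' optimal values. If $\phi$ has power growth, every convolution with positive admissible radii recovers a constant fraction. Otherwise no scheme with a fixed number of solves does. For the KL divergence, we obtained the optimal trade-off between the number of solves and the guarantee, together with a scheme attaining it.

Several questions remain. For general $\phi$, the two estimates in Proposition 3 differ by a factor of order $k$, and we have not optimized their absolute constants. Our impossibility results do not cover objectives that are chosen after earlier solves or that are not homogeneous. It would also be useful to test enlarged radii on applications with rare, high-cost events.

## A Proofs

### A.1 Proof of Proposition 2 (Exact guarantees)

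Let $\eta\ge0$ be nonzero and put $Z_g:=\mathcal R_b(\eta_g)$, so that $\mathbb EZ\ge\mathbb E\eta$. For a $\phi$-divergence, the indicator of one scenario gives
$$
\kappa(a,b)\le\frac{h_a(1/m)\,h_b(1/l)}{h(1/(ml))}. \tag{9}
$$
With the formulas of Section 4, letting $m,l\to\infty$ proves the upper estimates in (i) and (ii).

*(i)* Mixing the nominal distribution with a point mass shows that, for $r\le2$,
$$
\mathcal R_r(\eta)\ge(1-r/2)\,\mathbb E\eta+(r/2)\max\eta.
$$
Hence $\widetilde{\mathcal R}_{a,b}(\eta)\ge(1-a/2)\mathbb E\eta+(ab/4)\max\eta$. On the other hand, $\mathcal R_\rho(\eta)\le\mathbb E\eta+(\rho/2)\max\eta$. The lower estimate follows from $ab/(2\rho)\le b/2\le1-a/2$.

*(ii)* Let $Y\ge0$ be nonconstant, with mean $\mu_Y$ and standard deviation $\sigma_Y$. The density $1+\beta(Y-\mu_Y)$ with $\beta=\min\{\sqrt r/\sigma_Y,1/\mu_Y\}$ belongs to $\mathcal P_r$. Since $\mathbb EY^2/\mu_Y\ge(\mathbb EY^2)^{1/2}$, this gives
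$$
\mathcal R_r(Y)\ge\min\big\{\mu_Y+\sqrt r\,\sigma_Y,\ (\mathbb EY^2)^{1/2}\big\}, \tag{10}
$$
which also holds for constant $Y$.

Let $\mu$ and $\sigma$ be the mean and standard deviation of $\eta$. As $b\le1$, inequality (10) gives $Z_g^2\ge(1-b)(\mathbb E_g\eta)^2+b\,\mathbb E_g\eta^2$. So $N:=(\mathbb EZ^2)^{1/2}$ satisfies $N^2\ge\mu^2+b\sigma^2$. The concave function $x\mapsto x+\sqrt{a(N^2-x^2)}$ attains its minimum over $[\mu,N]$ at an endpoint, and $\mathbb EZ$ lies in this interval. Applying (10) to $Z$ therefore gives
$$
\widetilde{\mathcal R}_{a,b}(\eta)\ge\min\big\{\mu+\sqrt{ab}\,\sigma,\ \sqrt{\mu^2+b\sigma^2}\big\}.
$$
Put $\kappa=\sqrt{ab/\rho}$. Then $\kappa^2+a\le(\rho-b)(\rho+b)/\rho\le1$. Both terms in the minimum are thus at least $\kappa\mu+\sqrt{ab}\,\sigma$, the second by the Cauchy–Schwarz inequality. This quantity equals $\kappa(\mu+\sqrt\rho\,\sigma)\ge\kappa\,\mathcal R_\rho(\eta)$.

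*(iii)* Moving a fraction $b/\Delta$ of a subgroup's mass to one of its scenarios costs at most $b$. Moving a fraction $a/\Delta$ of all subgroup weights to one subgroup costs at most $a$. Hence $\widetilde{\mathcal R}_{a,b}(\eta)\ge(ab/\Delta^2)\max\eta\ge(ab/\Delta^2)\mathcal R_\rho(\eta)$.

For tightness, let $0<\varepsilon<\rho/2$. Place scenario $(1,1)$ and all subgroups $g\ge2$ in $[0,\varepsilon]$, and the rest of subgroup $1$ in $[\Delta-\varepsilon,\Delta]$. For the indicator $\eta$ of $(1,1)$,
$$
\mathcal R_\rho(\eta)\ge1-\frac1m,\qquad
\widetilde{\mathcal R}_{a,b}(\eta)\le\Big(\frac1m+\frac a{\Delta-2\varepsilon}\Big)\Big(\frac1l+\frac b{\Delta-2\varepsilon}\Big).
$$
Let $m,l\to\infty$ and $\varepsilon\to0$.

*(iv)* If $p=r'/\log(1/q)$, the divergence in the definition of $h_r$ tends to $r'$ as $q\to0$. Hence $h_r(q)\sim r/\log(1/q)$, and $U_r(w)\sim rw/\log w\sim\phi^{-1}(rw)$ as $w\to\infty$. The upper estimate now follows from (9).

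For the lower estimate, write $\Gamma=1/\log m+1/\log l$. Given $L\in\mathcal P_\rho$, let $W=\mathbf 1_{\{L>1\}}\phi(L)/\rho$, so that $\mathbb EW\le1$, and define $w,V$ by (3). Then $L\le\phi^{-1}(\rho wV)$. For each $\varepsilon>0$ there is $M>1$, independent of $m$, $l$ and $L$, such that on $B=\{w>M,\ V>M\}$,
$$
L\le(1+\varepsilon)\frac{\rho}{ab}\,\frac{\log w\,\log V}{\log w+\log V}\,U_a(w)U_b(V)\le\frac{(1+\varepsilon)\rho}{ab\,\Gamma}\,U_a(w)U_b(V).
$$
We have $\mathbb E[w\mathbf 1_{\{w>M\}}]\le1$ and $\mathbb E_g[V\mathbf 1_{\{V>M\}}]\le1$. Two applications of Lemma 1(i) with $\gamma=1$ give $\mathbb E[\mathbf 1_BU_a(w)U_b(V)\eta]\le\widetilde{\mathcal R}_{a,b}(\eta)$.

Outside $B$, Lemma 1(iii) gives $L\le M\phi^{-1}(\rho\max\{w,V\})\le C\,U_a(w)U_b(V)$, where $C$ depends only on $\phi,\rho,a,b$ and $M$. Using Lemma 1(i) twice with $\gamma=2$ for this part, we obtain
$$
\mathcal R_\rho(\eta)\le\Big(\frac{(1+\varepsilon)\rho}{ab\,\Gamma}+4C\Big)\widetilde{\mathcal R}_{a,b}(\eta).
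$$
Since $\Gamma\to0$ and $\varepsilon$ is arbitrary, the claim follows. □

### A.2 Proof of Proposition 5 (Optimal order for the KL divergence)

By Lemma 1, $\mathcal R_\rho(\eta)\asymp\max\mathbb E[\phi^{-1}(wV)\eta]$ for $\eta\ge0$, where the maximum is over $w\in\mathcal W$ and $V_g\in\mathcal V$. So every risk measure in the statement is within constant factors of the KL risk measure of radius one. A scheme for one becomes a scheme for the other after scaling. It therefore suffices to analyze $LB_k$, and to prove the upper estimate for the KL divergence with $\rho=1$.

We use the dual formula [1]
$$
\mathcal R_r(\eta)=\inf_{\lambda>0}\lambda\big(r+\log\mathbb Ee^{\eta/\lambda}\big). \tag{11}
$$
It implies that
$$
\eta\ge0\ \text{ and }\ \mathcal R_r(\eta)\le r\lambda\quad\Longrightarrow\quad\mathbb Ee^{\eta/\lambda}\le e^{\mathcal R_r(\eta)/\lambda}\le e^r. \tag{12}
$$
Indeed, an $\varepsilon$-minimizer $\lambda'$ in (11) satisfies $\lambda'\le\lambda+\varepsilon/r$ and $\lambda'\log\mathbb Ee^{\eta/\lambda'}\le\mathcal R_r(\eta)+\varepsilon$. The function $\mu\mapsto\mu\log\mathbb Ee^{\eta/\mu}$ is continuous and nonincreasing, so letting $\varepsilon\to0$ gives (12).

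*Guarantee of $LB_k$.* By [3, Proposition 1], $\widetilde{\mathcal R}_{r,r}\le\mathcal R_{2r}$. Together with (1), this shows that $LB_k$ is valid.

Let $z_{g,j}$ and $x_{g,j}$ be the optimal value and an optimal decision of subgroup $g$ at radius $r_j$. Put $y:=\max_jLB(r_j,r_j)/r_j$, so that $LB_k\ge\min\{1,\rho\}\,y/2$. If $y=0$, then $z^{\mathscr G}=0$. Otherwise set $\lambda:=4Ky$. By (12) and Markov's inequality,
$$
\mathbb Ee^{z_{g,j}/y}\le e^{r_j},\qquad p_j:=Q(z_{g,j}>r_j\lambda)\le e^{(1-4K)r_j}\le e^{-3K^{2j}}.
$$

Put subgroup $g$ in class $j$ if $j$ is the least index with $z_{g,j}\le r_j\lambda$, and give it the decision $x_{g,j}$. Give each remaining subgroup the decision $x_{g,k}$. Let $\eta$ be the resulting cost vector. We bound $\mathbb Ee^{\eta/\lambda}$.

In class $j$, (12) gives $\mathbb E_ge^{\eta/\lambda}\le e^{z_{g,j}/\lambda}$. This class has probability at most $p_{j-1}$, where $p_0:=1$. By Hölder's inequality, it contributes at most
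$$
e^{r_j/(4K)}\,p_{j-1}^{1-1/(4K)}\le e^{K^{2j-2}/4}\,p_{j-1}^{1/2}.
$$
This equals $e^{1/4}$ for $j=1$ and is at most $e^{-4^{j-1}}$ for $j\ge2$.

The remaining subgroups have total probability at most $p_k\le e^{-3D}$. If $m\le l$, this is less than $1/m$, so there are none. If $l<m$, then $\log l\le Kr_k$. On a remaining subgroup, (12) with parameter $z_{g,k}/r_k$ gives
$$
\eta\le z_{g,k}\Big(1+\frac{\log l}{r_k}\Big)\le(1+K)z_{g,k},
$$
so $\eta/\lambda\le z_{g,k}/(2y)$. By the Cauchy–Schwarz inequality, these subgroups contribute at most $e^{r_k/2}p_k^{1/2}\le e^{-5}$.

The contributions sum to less than $e$. By (11), $z^{\mathscr G}\le\mathcal R_\rho(\eta)\le4K(1+\rho)y$, which proves the stated guarantee.

*Upper estimate.* Let $\rho=1$ and take any $k$-solve scheme with guarantee $\kappa$. Put
$$
\sigma_0:=1+\log(k+1),\qquad J:=(D/\sigma_0)^{1/(2k)}\ge D^{1/(2k)}/2.
$$
We show that $\kappa=O(1/J)$. Since $\kappa\le1$, we may assume $J\ge2$.

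For $i=0,\dots,k$ let $\sigma_i:=\sigma_0J^{2i}\le D$ and $A_i:=T(e^{-\sigma_i})$. The conditional probability of $A_i$ lies in $[e^{-\sigma_i},2e^{-\sigma_i}]$. On a subgroup define
$$
u_i:=\mathbf 1_{A_i},\qquad u_i':=\frac1{J\sigma_i}\max\Big\{\sigma_i,\ \max_{i'>i}\sigma_{i'}\mathbf 1_{A_{i'}}\Big\}.
$$
Say that an objective $F$ *detects* $i$ if $F(u_i')<F(u_i)$. An objective detects at most one index. Indeed, if it detected both $i$ and $i'>i$, then
$$
F(\mathbf 1)\le JF(u'_{i'})<JF(u_{i'})\le F(u_i')<F(u_i)\le F(\mathbf 1),
$$
which is impossible.

Each subgroup therefore has an index that none of its $k$ objectives detects. Some index $i$ is undetected in at least $m/(k+1)\ge me^{-\sigma_i}$ subgroups. Choose a set $S$ of $\lceil me^{-\sigma_i}\rceil\le2me^{-\sigma_i}$ of them. Let $\eta$ and $\eta'$ equal $u_i$ and $u_i'$ on these subgroups, and zero elsewhere.

The instance with the single cost vector $\eta$ and the instance with the two cost vectors $\eta,\eta'$ have the same values $z_{g,j}$. Hence $\kappa\,\mathcal R_1(\eta)\le\mathcal R_1(\eta')$.

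By Lemma 1(iii), $\mathcal R_1(\eta)\ge h_1(e^{-2\sigma_i})\ge c_0/\sigma_i$ for an absolute constant $c_0>0$. With $\lambda=2/(J\sigma_i)$, and using $\sigma_{i'}\ge4^{i'}$,
$$
\mathbb Ee^{\eta'/\lambda}\le1+2e^{-\sigma_i}\Big(e^{\sigma_i/2}+2\sum_{i'>i}e^{-\sigma_{i'}/2}\Big)<e.
$$
By (11), $\mathcal R_1(\eta')\le4/(J\sigma_i)$. Thus $\kappa\le4/(c_0J)$. □
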